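# Sharp bounds on the spread of the limits of the adaptive inertial Yosida approximation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The self-adaptive inertial algorithm of Dilshad et al. for a consistent split variational inclusion leaves its inertial parameters free, subject to a safeguard that bounds the total inertial displacement by a number $\Delta$. We determine how far apart the weak limits of different runs on the same data can be. Let $\mu>\frac12$ be the smaller Yosida parameter and $d$ the initial distance to the solution set. Any two limits are within $\frac{\sqrt{4\mu+1}}{2\mu}\,d+4\Delta$ of each other, and all limits lie in a ball of radius $d/\sqrt{2\mu}+3\Delta$. Both estimates come from one inequality for $k$ runs. When the dimension is unrestricted, its coefficient of $d$ is best possible for every $k$, every admissible pair of Yosida parameters and every safeguard, even for split feasibility problems with two polyhedral cones. For a fixed problem and starting point, the spread tends to zero with $\Delta$. We also find the exact worst-case effect of the choice of subgradients on the limit of Polyak's method.

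**Keywords:** split variational inclusion; Yosida approximation; self-adaptive step size; inertial algorithm; reproducibility; sharp constant

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C25

## 1. Introduction

The split feasibility problem of Censor and Elfving [7] asks for a point of a closed convex set whose image under a linear operator lies in a second such set. Moudafi [13] and Byrne et al. [6] extended it to monotone operators. Let $H_1,H_2$ be real Hilbert spaces, $B:H_1\to H_2$ a bounded linear operator, and $M_i:H_i\to2^{H_i}$ maximal monotone. The split variational inclusion problem (SVIP) is:

$$\text{find } x\in H_1 \text{ with } 0\in M_1(x) \text{ and } 0\in M_2(Bx). \tag{1.1}$$

We denote its solution set by $\Theta$.

The schemes of [2, 6] for (1.1) use a fixed step size that depends on $\|B\|$. For split feasibility, López et al. [12] avoided this norm by a step of Polyak's type [16]. Dilshad, Akram, Nasiruzzaman, Filali and Khidir [10] combined such a step with the inertial extrapolation of Alvarez and Attouch [3] and with the Yosida approximations $J_i=\mu_i^{-1}[I-(I+\mu_iM_i)^{-1}]$:

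$$\begin{cases}u_n=z_n+\phi_n(z_n-z_{n-1}),\\[1mm] z_{n+1}=u_n-\dfrac{\|J_1u_n\|^2+\|J_2Bu_n\|^2}{\|J_1u_n+B^*J_2Bu_n\|^2}\,\big[J_1u_n+B^*J_2Bu_n\big].\end{cases} \tag{1.2}$$

They obtained weak convergence to a point of $\Theta\ne\emptyset$ when $\mu=\min\{\mu_1,\mu_2\}>\frac12$. The parameter $\phi_n$ may be any number in an interval $(0,\bar\phi_n)$, which is chosen so that $\sum_n\|u_n-z_n\|$ does not exceed a prescribed budget $\Delta$. In the experiments of [10], $\phi_n$ is drawn at random from this interval. This raises the following question.

> If (1.2) is run twice on the same problem from the same initial points, how different can the two solutions be?

Suppose first that the quotient in (1.2) is replaced by a small constant. The iteration map is then nonexpansive, so two runs stay within $2\Delta$ of each other. The same principle underlies the stability analysis of Hardt, Recht and Singer [11]. The self-adaptive map, however, need not be nonexpansive. Perturbation results for such maps, as in Combettes [9] and Censor and Reem [8], show that a perturbed run still converges to some solution. The Fejér inequality behind them puts that solution within $d+\Delta$ of $P_\Theta z_1$, where $d=\operatorname{dist}(z_1,\Theta)$. This bounds the distance between two limits by $2d+2\Delta$.

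The closest quantitative results concern nonsmooth convex minimization. Bassily, Feldman, Guzmán and Talwar [4] used monotonicity to show that two subgradient trajectories of a $G$-Lipschitz convex function, with the same start and the *same* step sizes $\eta_n$, stay within $2G(\sum\eta_n^2)^{1/2}$ of each other. They matched this up to a constant factor by a maximum of linear functions that forces orthogonal steps. Ahn et al. [1] determined the order of the trade-off between reproducibility and iteration count for first-order methods. The upper bounds in both works use prescribed step sizes, whereas two runs of (1.2) select different step sizes with no a priori upper bound. Inequalities of Kobayashi type [15, 17] do compare Euler schemes with different step sizes, but in terms of the sums of the step sizes and of their squares. Both sums diverge for a run of (1.2) that stays outside $\Theta$.

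We answer the question with the exact constant. For $k\ge2$ put

$$\kappa_k=\sqrt{\frac1\mu\Big(1+\frac1{2\mu k}\Big)}. \tag{1.3}$$

We prove the following for $\mu>\frac12$ and $\Theta\neq\emptyset$.

- The root mean square distance between the limits of any $k$ runs is at most $\kappa_kd+4\Delta$ (Theorem 3.1).
- The coefficient $\kappa_k$ cannot be lowered in any bound that is independent of the dimension. In our examples, the choice of $\phi_1$ alone produces the spread (Theorem 3.2).
- For a fixed problem and starting point, the limits approach a single point in norm as $\Delta\to0$, even if the iterates converge only weakly (Theorem 3.3).

The upper bound compares two runs by advancing only one of them at a time. The lower bound borrows the orthogonal steps of [4] and couples them to a motion along a semicircle, which produces the exact constant.

## 2. Preliminaries

Throughout, $\Theta\ne\emptyset$ and $\mu=\min\{\mu_1,\mu_2\}>\frac12$. We write

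$$\nu=2\mu-1>0,\qquad \lambda=1/\mu\in(0,2).$$

Standard facts on monotone operators can be found in [5]. In particular, $J_i$ is $\mu_i$-inverse strongly monotone and has the same zeros as $M_i$. If $M_i$ is the normal cone operator $N_C$ of a closed convex set $C$, then $J_i=(I-P_C)/\mu_i$. We shall often use the inequality

$$\sqrt{(a+b)^2+c^2}\le\sqrt{a^2+c^2}+b\qquad(a,b,c\ge0). \tag{2.1}$$

**Definition 2.1.** For $x\in H_1$, let

$$Fx=J_1x+B^*J_2Bx,\qquad \rho(x)=\big(\|J_1x\|^2+\|J_2Bx\|^2\big)^{1/2},\qquad Sx=x-\eta(x)Fx,$$

where $\eta(x)=\rho(x)^2/\|Fx\|^2$ if $Fx\neq0$, and $\eta(x)=0$ otherwise.

For $\Delta\ge0$, a *$\Delta$-orbit* is a sequence $(z_n,u_n)_{n\ge1}$ with $z_{n+1}=Su_n$ and $\sum_n\|u_n-z_n\|\le\Delta$. For such a sequence we write

$$r_n=\|u_n-z_n\|,\qquad \ell_n=\|z_{n+1}-u_n\|,\qquad V=\sum_{n\ge1}\ell_n^2 .$$

The next two lemmas put the convergence argument of [10, Theorem 3.1] in quantitative form; see also [9].

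**Lemma 2.1.** *For $x,y\in H_1$ and $s\in\Theta$,*

$$\langle Fx-Fy,x-y\rangle\ge\mu\,(\rho(x)-\rho(y))^2, \tag{2.2}$$

$$\|Sx-s\|^2+\nu\|Sx-x\|^2\le\|x-s\|^2 . \tag{2.3}$$

*Moreover, $\Theta=F^{-1}(0)=\rho^{-1}(0)$, the map $S$ is continuous, and $\|Fx\|\le(1+\|B\|^2)\|Sx-x\|$.*

*Proof.* The left side of (2.2) is at least $\mu(\|J_1x-J_1y\|^2+\|J_2Bx-J_2By\|^2)$. The triangle inequality in $H_1\times H_2$ now gives (2.2).

Clearly $\Theta=\rho^{-1}(0)\subset F^{-1}(0)$. Taking $y=s$ in (2.2) gives $\langle Fx,x-s\rangle\ge\mu\rho(x)^2$, which proves the reverse inclusion. Since $\|Sx-x\|^2=\eta(x)\rho(x)^2$, expanding $\|Sx-s\|^2$ also gives (2.3).

The map $S$ is continuous off $\Theta$ by its formula, and at points of $\Theta$ by (2.3). Finally, $\|Fx\|^2\le(1+\|B\|^2)\rho(x)^2$, so $\eta\ge(1+\|B\|^2)^{-1}$ off $\Theta$. □

**Lemma 2.2.** *For every $\Delta$-orbit, $(z_n)$ and $(u_n)$ converge weakly to the same point $q\in\Theta$, and*

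$$\|q-s\|^2+\nu V\le(\|z_1-s\|+\Delta)^2\qquad(s\in\Theta), \tag{2.4}$$

$$\|q-s\|\le\|u_m-s\|+\sum_{n>m}r_n\qquad(s\in\Theta,\ m\ge1). \tag{2.5}$$

*Proof.* Let $\Gamma_n=(\|z_n-s\|^2+\nu\sum_{m<n}\ell_m^2)^{1/2}$. By (2.3) and (2.1), $\Gamma_{n+1}\le\Gamma_n+r_n$. Hence $\Gamma_n\le\|z_1-s\|+\Delta$, the sum $V$ is finite, and $\|z_n-s\|$ converges.

Lemma 2.1 then gives $Fu_n\to0$. The operator $F$ is monotone and continuous, hence maximal monotone, so every weak cluster point of $(u_n)$ is a zero of $F$. Opial's lemma [14] states that a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak cluster points lie in the set. Since $r_n\to0$, this yields $q$.

Weak lower semicontinuity of the norm gives (2.4). Applying (2.4) to the tail that starts at $u_m$ gives (2.5). □

## 3. Main results

**Assumption 3.1.** The operators $M_1,M_2$ are maximal monotone, $B$ is bounded and linear, $\Theta\neq\emptyset$, and $\mu=\min\{\mu_1,\mu_2\}>\frac12$.

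**Algorithm 3.1** ([10, Algorithm 3.1]).

*Step 0:* Fix $\phi\in(0,1)$, positive numbers $\delta_n$ with $\Delta=\sum_{n\geq1}\delta_n<\infty$, and points $z_0,z_1\in H_1$.

*Step 1:* For $n\ge1$, let $\bar\phi_n=\min\{\phi,\delta_n/\|z_n-z_{n-1}\|\}$, with $\bar\phi_n=\phi$ if $z_n=z_{n-1}$. Select any $\phi_n\in(0,\bar\phi_n)$ and set

$$u_n=z_n+\phi_n(z_n-z_{n-1}),\qquad z_{n+1}=Su_n .$$

**Remark 3.1.** We call each selection of $(\phi_n)$ a *run*, and its weak limit the *output*. Every run is a $\Delta$-orbit. The stopping rule of [10] can be ignored, because a run that meets it is constant from then on. We denote by $\mathcal O$ the set of all outputs for fixed data in Step 0, and we keep the notation $d=\operatorname{dist}(z_1,\Theta)$.

We begin with a comparison in which the step sizes do not appear.

**Lemma 3.1.** *Under Assumption 3.1, the limits $q,q'$ of two $\Delta$-orbits with the same $z_1$ satisfy*

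$$\|q-q'\|\le\sqrt{V+V'}+2\Delta, \tag{3.1}$$

*where primes refer to the second orbit.*

*Proof.* Call a pair of indices $(n,m)$ *good* if

$$\|u_n-u'_m\|\le\Big(\sum_{i<n}\ell_i^2+\sum_{i<m}\ell_i'^{\,2}\Big)^{1/2}+\sum_{i\le n}r_i+\sum_{i\le m}r'_i .$$

The pair $(1,1)$ is good. Let $(n,m)$ be good. Since $F$ is monotone,

$$\langle Fu_n,u_n-u'_m\rangle+\langle Fu'_m,u'_m-u_n\rangle\ge0,$$

so at least one of the two terms is nonnegative. If the first is, then

$$\|z_{n+1}-u'_m\|^2\le\|u_n-u'_m\|^2+\ell_n^2,$$

and $(n+1,m)$ is good by (2.1). If the second is, then $(n,m+1)$ is good in the same way. We thus obtain an infinite path of good pairs along which one index increases at each move.

If both indices tend to infinity, then $u_n-u'_m\rightharpoonup q-q'$ along the path, and (3.1) follows. Otherwise we may assume that $m$ is eventually constant and $n\to\infty$. Then

$$\|q-u'_m\|\le\sqrt{V+V'}+\Delta+\sum_{i\le m}r'_i .$$

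Since $q\in\Theta$, we may apply (2.5) to the second orbit with $s=q$. This gives (3.1) again. □

**Theorem 3.1.** *Let Assumption 3.1 hold and let $k\ge2$. The outputs $q_1,\dots,q_k$ of any $k$ runs of Algorithm 3.1 with the same data satisfy*

$$D:=\Big(\frac1{k(k-1)}\sum_{i\ne j}\|q_i-q_j\|^2\Big)^{1/2}\le\kappa_k\,d+4\Delta . \tag{3.2}$$

*The same holds for the limits of any $k$ $\Delta$-orbits with the same $z_1$.*

*Proof.* We may assume that $D>4\Delta$. Let $\bar V$ be the mean of the $k$ values of $V$. Taking the root mean square of (3.1) over all pairs gives $D\le\sqrt{2\bar V}+2\Delta$. Therefore

$$T:=\tfrac12(D-2\Delta)^2\le\bar V .$$

Let $\bar q$ be the mean of the $q_j$, and put

$$W=\frac1k\sum_j\|q_j-\bar q\|^2=\frac{k-1}{2k}D^2,\qquad t=\|\bar q-P_\Theta z_1\|,\qquad R=d+\Delta .$$

First take $s=P_\Theta z_1$ in (2.4) and average over the orbits. This gives $t^2+W+\nu\bar V\le R^2$. Since $W\ge(1-\frac1k)T$, we obtain

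$$\Big(2\mu-\frac1k\Big)T\le R^2-t^2 . \tag{3.3}$$

Next apply (2.4) to the $i$th orbit with $s=q_j$, and average over $i\ne j$. The mean of $\|z_1-q_j\|^2$ equals $\|z_1-\bar q\|^2+W$, which is at most $(d+t)^2+W$. Hence

$$D^2+\nu T\le\Big(\sqrt{(d+t)^2+W}+\Delta\Big)^2\le(R+t)^2+W+2\Delta\sqrt W .$$

We have $2\sqrt W\le\frac32D$. Also $2T\le D^2-3\Delta D$, because $D>4\Delta$. It follows that

$$D^2-W-2\Delta\sqrt W\ge\frac{k+1}{2k}\,(D^2-3\Delta D)\ge\Big(1+\frac1k\Big)T,$$

and so

$$\Big(2\mu+\frac1k\Big)T\le(R+t)^2 . \tag{3.4}$$

Let $\chi=1/(2\mu k)<1$. If $t\ge\chi R$, then (3.3) gives $2\mu(1-\chi)T\le(1-\chi^2)R^2$. If $t\le\chi R$, then (3.4) gives $2\mu(1+\chi)T\le(1+\chi)^2R^2$. In both cases $2T\le\kappa_k^2R^2$, that is,

$$D\le\kappa_k(d+\Delta)+2\Delta.$$

Since $\kappa_k<\sqrt3$, this proves (3.2). □

**Corollary 3.1.** *Under Assumption 3.1, the following hold.*

(i) $\operatorname{diam}\mathcal O\le\dfrac{\sqrt{4\mu+1}}{2\mu}\,d+4\Delta$.

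(ii) *The outputs $q,q'$ of two independent, identically distributed random runs satisfy* $(\mathbb E\|q-q'\|^2)^{1/2}\le d/\sqrt\mu+4\Delta$.

(iii) *The set $\mathcal O$ lies in a closed ball of radius* $d/\sqrt{2\mu}+3\Delta$.

*Proof.* Part (i) is the case $k=2$. For (ii), take $k$ independent copies of the run. Then $\mathbb E\|q-q'\|^2=\mathbb ED^2\le(\kappa_kd+4\Delta)^2$, and we let $k\to\infty$.

For (iii), consider the smallest ball containing a finite subset of $\mathcal O$, and let $r$ be its radius. Its center is a convex combination $\sum t_jq_j$ of points of the subset that lie on its boundary. Hence $\sum_{i,j}t_it_j\|q_i-q_j\|^2=2r^2$. Apply (ii) to a random run that has output $q_j$ with probability $t_j$. This gives $r\le d/\sqrt{2\mu}+3\Delta$.

The closed balls of radius $d/\sqrt{2\mu}+3\Delta$ centered at the points of $\mathcal O$ therefore have the finite intersection property. By weak compactness they have a common point. □

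We turn to optimality. Let $\mathcal A$ be a finite set of nonzero vectors in a Euclidean space $E$. Put

$$K(\mathcal A)=\{x\in E:\langle a,x\rangle\le0\ \text{ for all } a\in\mathcal A\},\qquad \Pi_ax=x-\lambda\frac{\langle a,x\rangle}{\|a\|^2}\,a .$$

Each $\Pi_a$ is linear and nonexpansive, since $0<\lambda<2$. We say that $a\in\mathcal A$ *leads* at $x$ if $\langle a,x\rangle>0$ and $\langle a,x\rangle>\langle a',x\rangle$ for every other $a'\in\mathcal A$. The points at which $a$ leads form an open cone.

The next lemma shows that $S$ can imitate the maps $\Pi_a$.

**Lemma 3.2.** *Fix $\mu_1,\mu_2>\frac12$ and $\mathcal A$. Identify $E$ with $E\times\{0\}$ in $H_1=H_2=E\times\mathbb R$. For each small $b>0$ there is a problem (1.1), in which $M_1,M_2$ are normal cone operators of polyhedral cones and $B$ is a positive multiple of the identity, with the following properties.*

(i) $K(\mathcal A)\subset\Theta$, *and* $\operatorname{dist}(x,\Theta)=\operatorname{dist}(x,K(\mathcal A))$ *for* $x\in E$.

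(ii) *If $a$ leads at every point of a compact set $Y\subset E$, then $S(Y)\subset E$ for all small $b$, and $S\to\Pi_a$ uniformly on $Y$ as $b\to0$.*

*Proof.* Let $(b_1,b_2)=(b,b^2)$ if $\mu=\mu_1$, and $(b_1,b_2)=(b^2,b)$ otherwise. For $a\in\mathcal A$, let $b_{i,a}$ be the smaller positive solution of

$$b_{i,a}=b_i\,(1+b_{i,a}^2\|a\|^2).$$

It exists for small $b$, and $b_{i,a}/b_i\to1$ as $b\to0$. Define

$$C_i=\{(y,t):\ b_{i,a}\langle a,y\rangle+(-1)^it\le0\ \text{ for all }a\in\mathcal A\},\qquad M_i=N_{C_i},\qquad B=\gamma I,$$

where $\gamma>0$ is determined by $\gamma^2b_2/\mu_2=b_1/\mu_1=:\omega$.

The solution set is $\Theta=C_1\cap C_2$. It contains $K(\mathcal A)\times\{0\}$. Adding the two inequalities for each $a$ shows that it is contained in $K(\mathcal A)\times\mathbb R$. This proves (i).

Let $x\in Y$ and $\xi=\langle a,x\rangle>0$. The projection of $(x,0)$ onto the half-space that corresponds to $a$ in the definition of $C_i$ is

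$$(y,t)=(x,0)-b_i\xi\,\big(b_{i,a}a,\,(-1)^i\big).$$

As $b\to0$, $y\to x$ uniformly on $Y$, and $a$ leads on $Y$ by a uniform margin. For small $b$ we therefore have $b_{i,a'}\langle a',y\rangle\le b_{i,a}\langle a,y\rangle$ for all $a'\in\mathcal A$. So $(y,t)\in C_i$, and hence $(y,t)=P_{C_i}(x,0)$.

Since $C_2$ is a cone, $J_2B=\gamma(I-P_{C_2})/\mu_2$. The last coordinates of $J_1x$ and $B^*J_2Bx$ cancel, and we find

$$Fx=\omega\xi\,(b_{1,a}+b_{2,a})\,a,\qquad \rho(x)^2=\omega\xi^2\Big(\frac{b_{1,a}}{\mu_1}+\frac{b_{2,a}}{\mu_2}\Big).$$

Consequently,

$$Sx=x-\frac{b_{1,a}/\mu_1+b_{2,a}/\mu_2}{b_{1,a}+b_{2,a}}\cdot\frac{\langle a,x\rangle}{\|a\|^2}\,a\ \in E .$$

By the choice of $(b_1,b_2)$, the first fraction tends to $\lambda$. □

We now construct $k$ paths that start together and end far apart. Put $d_k=(1+\frac1{2\mu k})^{-1/2}$, so that $\kappa_kd_k=\mu^{-1/2}$.

**Proposition 3.1.** *Let $k\ge2$ and $\varepsilon_0>0$. There exist a Euclidean space $E_0$, a point $x\in E_0$, an integer $N\geq1$, numbers $g_0\ge\dots\ge g_{N-1}>0$, vectors $v_{j,n}$ $(1\le j\le k,\ 0\le n<N)$ and points $x_{j,n}$ $(1\le j\le k,\ 0\le n\le N)$ with the following properties, where $K_0=K(\{v_{j,n}\})$.*

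(i) $x_{j,0}=x$ *and* $x_{j,n+1}=\Pi_{v_{j,n}}x_{j,n}$.

(ii) *For all $i,j$ and all $m,n<N$, we have $\langle v_{i,m},x_{j,n}\rangle\le g_n$, with equality exactly when $m=n$.*

(iii) *Each difference $v_{i,n}-v_{j,n}$ is orthogonal to $x$, to $\sum_lv_{l,0}$, and to every $v_{l,m}$ with $m<n$.*

(iv) *There are $w_j\in K_0$ with $\|x_{j,N}-w_j\|<\varepsilon_0$ and $\|w_i-w_j\|>\mu^{-1/2}-\varepsilon_0$ for $i\neq j$.*

(v) $\operatorname{dist}(x,K_0)<d_k+\varepsilon_0$.

*Proof.* Fix a small $\alpha>0$ and a large $N$. Put $h=(\frac\pi2-2\alpha)/N$ and $\theta_n=\alpha+nh$. The points

$$c_n=\cos\theta_n\,(\cos\theta_n,\sin\theta_n)\in\mathbb R^2\qquad(0\le n\le N)$$

lie on the semicircle that joins $e=(1,0)$ to the origin. Their differences are

$$f_n=c_n-c_{n+1}=\sin h\,\big(\sin(2\theta_n+h),\,-\cos(2\theta_n+h)\big),$$

so that

$$\|f_n\|=\sin h,\qquad\langle f_m,c_n\rangle=\sin h\,\cos\theta_n\,\sin(2\theta_m+h-\theta_n). \tag{3.5}$$

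Define $\beta_n>0$ for $0\le n<N$ by

$$\beta_n^2=\lambda\langle f_n,c_n\rangle-\|f_n\|^2=\sin h\,(\lambda\cos\theta_n\sin\theta_{n+1}-\sin h). \tag{3.6}$$

This is possible for large $N$, because $\cos\theta_n\sin\theta_{n+1}\ge\sin^2\alpha$.

Let $E_0=\mathbb R^2\oplus\mathbb R^{kN}$, and let $(e_{j,n})$ be an orthonormal basis of the second summand. Set

$$x=c_0,\qquad x_{j,n}=c_n-\sum_{m<n}\beta_me_{j,m},\qquad v_{j,n}=\frac{f_n+\beta_ne_{j,n}}{\sin h\,\sin^2\theta_{n+1}},\qquad g_n=\frac{\cos\theta_n}{\sin\theta_{n+1}} .$$

The numbers $g_n$ are positive and decreasing.

(i) The vector $y=x_{j,n}-x_{j,n+1}=f_n+\beta_ne_{j,n}$ is a positive multiple of $v_{j,n}$. By (3.6), $\|y\|^2=\lambda\langle y,x_{j,n}\rangle$. Hence $\Pi_{v_{j,n}}x_{j,n}=x_{j,n}-y$.

(ii) The identity $\sin(A+C)\sin(A-C)=\sin^2A-\sin^2C$ gives

$$\sin(2\theta_m+h-\theta_n)\sin\theta_{n+1}=\sin^2\theta_{m+1}-\sin^2(\theta_m-\theta_n).$$

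Together with (3.5), this yields

$$\langle v_{i,m},x_{j,n}\rangle=g_n\Big(1-\frac{\sin^2(\theta_m-\theta_n)}{\sin^2\theta_{m+1}}\Big)-\frac{\beta_m^2\,\mathbf 1_{\{i=j,\ m<n\}}}{\sin h\,\sin^2\theta_{m+1}},$$

which proves (ii).

(iii) This holds because $v_{i,n}-v_{j,n}$ is a multiple of $e_{i,n}-e_{j,n}$.

(iv) Take $w_j=-\sum_{n<N}\beta_ne_{j,n}\in K_0$. Then $\|x_{j,N}-w_j\|=\|c_N\|=\sin\alpha$. For $i\ne j$, as $N\to\infty$,

$$\|w_i-w_j\|^2=2\sum_n\beta_n^2\longrightarrow\lambda\int_\alpha^{\pi/2-\alpha}\sin2\theta\,d\theta=\frac{\cos2\alpha}{\mu}.$$

(v) The vector $\tilde e=e-\sum_{j,n}\langle f_n,e\rangle\beta_n^{-1}e_{j,n}$ is orthogonal to every $v_{j,n}$, so the line $\mathbb R\tilde e$ lies in $K_0$. We have $\langle e,\tilde e\rangle=1$ and $\|\tilde e\|^2=1+k\Sigma$, where, as $N\to\infty$,

$$\Sigma=\sum_n\frac{\sin h\,\sin^2(2\theta_n+h)}{\lambda\cos\theta_n\sin\theta_{n+1}-\sin h}\longrightarrow2\mu\int_\alpha^{\pi/2-\alpha}\sin2\theta\,d\theta=2\mu\cos2\alpha .$$

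Since $\|x-e\|=\sin\alpha$, it follows that

$$\operatorname{dist}(x,K_0)\le\sin\alpha+\sqrt{\frac{k\Sigma}{1+k\Sigma}} .$$

Choosing first $\alpha$ small and then $N$ large gives both (iv) and (v). □

The $k$ paths are tied at every step, by (ii). In the next proof, two extra coordinates let the first inertial parameter select one path and then keep the run on it.

**Theorem 3.2.** *Fix $\mu_1,\mu_2>\frac12$, $\phi\in(0,1)$, a positive summable sequence $(\delta_n)$, an integer $k\ge2$, and $\varepsilon>0$. There exist*

- *a consistent finite-dimensional problem (1.1), in which $M_1,M_2$ are normal cone operators of polyhedral cones and $B$ is a positive multiple of the identity,*
- *points $z_0,z_1$ with $\bar\phi_1=\phi$ and $\Delta\le\varepsilon d$, and*
- *disjoint nondegenerate intervals $I_1,\dots,I_k\subset(0,\phi)$, each of length at most $2\phi/k$, with total length at least $(1-\varepsilon)\phi$,*

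*such that any two runs of Algorithm 3.1 whose values of $\phi_1$ lie in different intervals have outputs satisfying*

$$\|q-q'\|\ge(\kappa_k-\varepsilon)\,d .$$

*This holds for all admissible choices of $\phi_2,\phi_3,\dots$ in the two runs.*

*Proof.* Choose $\varepsilon_0\in(0,\mu^{-1/2}/5)$ so small that

$$\frac{\mu^{-1/2}-5\varepsilon_0}{d_k+2\varepsilon_0}\ge\kappa_k-\varepsilon, \tag{3.7}$$

and apply Proposition 3.1.

*Step 1: Breaking the ties.* Let $p_j\in\mathbb R^2$ be the unit vector in the direction of $(1,\frac j{k+1})$. Then $\frac12\le\langle p_i,p_j\rangle<1$ for $i\ne j$. Put

$$v=\Big(1+\frac\lambda2\Big)\frac1k\sum_lv_{l,0},\qquad G=\langle v,x\rangle=\Big(1+\frac\lambda2\Big)g_0 .$$

For $\sigma>0$, let $\mathcal A\subset E=E_0\times\mathbb R^2$ consist of the vectors

$$a_j=(v,\ p_j/\sigma),\qquad a_{j,n}=(v_{j,n},\ -\sigma^2p_j)\qquad(1\le j\le k,\ 0\le n<N).$$

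Since $v$ is a positive combination of the $v_{l,0}$, we have $K_0\times\{0\}\subset K(\mathcal A)$. Define

$$X=(x,0),\qquad X_{j,0}=\Pi_{a_j}X,\qquad X_{j,n+1}=\Pi_{a_{j,n}}X_{j,n}.$$

Explicitly,

$$X_{j,0}=X-\frac{\lambda G}{1+\sigma^2\|v\|^2}\,(\sigma^2v,\ \sigma p_j).$$

Each later step changes the $\mathbb R^2$ component by $O(\sigma^2)\,p_j$. By Proposition 3.1(i) and induction, as $\sigma\to0$,

$$X_{j,n}=(y_{j,n},\,-t_{j,n}p_j),\qquad y_{j,n}\to x_{j,n},\qquad t_{j,n}/\sigma\to\lambda G .$$

Moreover, $y_{j,n}$ lies in the span of $x$, $v$ and the $v_{j,m}$ with $m<n$.

We claim that, for small $\sigma$, the vector $a_{j,n}$ leads at $X_{j,n}$ for all $j$ and all $n<N$. Its inner product with $X_{j,n}$ tends to $g_n>0$. There are three kinds of competitors.

- For $m\neq n$, Proposition 3.1(ii) shows that $\langle a_{i,m},X_{j,n}\rangle$ tends to a number smaller than $g_n$.
- For $i\ne j$, Proposition 3.1(iii) gives
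$$\langle a_{j,n}-a_{i,n},X_{j,n}\rangle=\sigma^2t_{j,n}\,(1-\langle p_i,p_j\rangle)>0.$$
- For every $i$, since $G>g_n$,
$$\langle a_i,X_{j,n}\rangle\to\langle v,x_{j,n}\rangle-\lambda G\langle p_i,p_j\rangle\le\Big(1+\frac\lambda2\Big)g_n-\frac\lambda2G<g_n .$$

This proves the claim. Fix $\sigma$ so small that the claim holds and $\|X_{j,N}-(w_j,0)\|<\varepsilon_0$ for all $j$. Then fix $r>0$ such that $a_{j,n}$ leads on the closed ball of radius $r$ about $X_{j,n}$, for all $j$ and all $n<N$.

*Step 2: The initial points.* For $L>0$, take

$$z_1=\big(Lx,\,(\delta_1,0)\big),\qquad z_0=\big(Lx,\,(\delta_1,-\delta_1/\phi)\big).$$

Then $\bar\phi_1=\phi$ and $u_1=(Lx,\ \delta_1(1,\tau))$, where $\tau=\phi_1/\phi\in(0,1)$. For all $i,j,m$,

$$\langle a_j,u_1\rangle>LG>Lg_0\ge\langle a_{i,m},u_1\rangle .$$

Hence $a_j$ leads at $u_1$ exactly when $p_j$ makes a strictly smaller angle with $(1,\tau)$ than every other $p_i$ does. The values of $\tau$ with this property form a nonempty open interval inside $(\frac{j-1}{k+1},\frac{j+1}{k+1})$. These $k$ intervals cover $(0,1)$ except for $k-1$ points. Multiplying them by $\phi$ and shrinking them slightly gives compact intervals $I_j$ with the required lengths.

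Put $d=\operatorname{dist}(z_1,K(\mathcal A))$. Since $X$ lies outside the closed cone $K(\mathcal A)$, we have $d\to\infty$ as $L\to\infty$. Fix $L$ so large that

$$3\Delta\le L\min\{r,\varepsilon_0\},\qquad\Delta\le\varepsilon d .$$

By Proposition 3.1(v),

$$d\le L(d_k+\varepsilon_0)+\delta_1\le L(d_k+2\varepsilon_0). \tag{3.8}$$

*Step 3: The problem and its runs.* The vector $a_j$ leads on the segment $\{u_1:\phi_1\in I_j\}$. The vector $a_{j,n}$ leads on the closed ball in $E$ of radius $Lr$ about $LX_{j,n}$. These are finitely many compact sets. By Lemma 3.2, there is a problem for which $S$ maps each of them into $E$ and differs there from the corresponding $\Pi_a$ by at most $\Delta/(N+1)$. For this problem, $\operatorname{dist}(z_1,\Theta)=d$ and $L(w_j,0)\in\Theta$.

Consider a run with $\phi_1\in I_j$. We claim that, for $0\le n\le N$, the points $z_{n+2}$ and $u_{n+2}$ lie in $E$ and

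$$\|u_{n+2}-LX_{j,n}\|\le2\delta_1+\sum_{m=2}^{n+2}\delta_m+\frac{(n+1)\Delta}{N+1}. \tag{3.9}$$

For $n=0$, this follows from $\|u_1-LX\|\le2\delta_1$ and the nonexpansiveness of $\Pi_{a_j}$. Suppose that it holds for some $n<N$. The right side of (3.9) is at most $3\Delta\le Lr$. Hence $z_{n+3}$ lies in $E$ and is within $\Delta/(N+1)$ of $\Pi_{a_{j,n}}u_{n+2}$. The map $\Pi_{a_{j,n}}$ is nonexpansive and sends $LX_{j,n}$ to $LX_{j,n+1}$. The next inertial move stays in $E$ and has length at most $\delta_{n+3}$. This completes the induction.

Now use (3.9) with $n=N$, and (2.5) with $m=N+2$ and $s=L(w_j,0)$. The output satisfies

$$\|q-L(w_j,0)\|\le L\varepsilon_0+3\Delta\le2L\varepsilon_0 .$$

By Proposition 3.1(iv), outputs that come from different intervals are at least $L(\mu^{-1/2}-5\varepsilon_0)$ apart. The theorem follows from (3.7) and (3.8). □

**Corollary 3.2.** *Fix $\mu_1,\mu_2>\frac12$, $\phi$ and $(\delta_n)$.*

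(i) *Over all consistent finite-dimensional split feasibility problems and all initial points, the coefficients of $d$ in Theorem 3.1 and in the three parts of Corollary 3.1 are best possible. This remains so if the coefficients of $\Delta$ are replaced by any larger constants.*

(ii) *Suppose that $\phi_1$ is drawn uniformly from $(0,\bar\phi_1)$. For every $p<1$ there are such a problem and initial points, with $\Delta/d$ as small as desired, for which two independent runs satisfy $\|q-q'\|\ge d/\sqrt\mu$ with probability at least $p$.*

*Proof.* In Theorem 3.2, take one run from each interval. Their outputs satisfy $D\ge(\kappa_k-\varepsilon)d$, while $\Delta\le\varepsilon d$. Letting $\varepsilon\to0$ settles Theorem 3.1 and Corollary 3.1(i). A ball containing these outputs has radius at least $\sqrt W=D\sqrt{(k-1)/(2k)}$. Letting also $k\to\infty$ settles Corollary 3.1(iii).

Two independent uniform values of $\phi_1$ fall in different intervals with probability at least $1-2\varepsilon-2/k$. Taking $k$ large and then $\varepsilon\le\kappa_k-\mu^{-1/2}$ small proves (ii). The optimality of Corollary 3.1(ii) follows from this. □

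The problem in Theorem 3.2 is chosen after the budget. The next result shows that this order matters.

**Theorem 3.3.** *Let Assumption 3.1 hold, let $x\in H_1$, and let $q$ be the weak limit of $S^nx$. For every $\varepsilon>0$ there is $\Delta_0>0$ such that the limit $q'$ of every $\Delta_0$-orbit with $z_1=x$ satisfies $\|q'-q\|\le4\varepsilon$. In particular, for a fixed problem and a fixed $z_1$, $\operatorname{diam}\mathcal O\to0$ as $\Delta\to0$.*

*Proof.* Put $x_n=S^{n-1}x$. By (2.3), $\|x_n-q\|$ decreases to some $r\ge0$. Let $c=(4\mu-1)/\nu^2$ and

$$\Psi(y,u)=\|y-u\|^2+c\,(\|y-q\|^2-r^2).$$

We claim that

$$\min\{\Psi(Sy,u),\Psi(y,Su)\}\le\Psi(y,u)\qquad(y,u\in H_1). \tag{3.10}$$

This is trivial if $y$ or $u$ lies in $\Theta$. Otherwise $\eta(y),\eta(u)>0$, and (2.2) and (2.3) give

$$\begin{aligned}\frac{\Psi(Sy,u)-\Psi(y,u)}{\eta(y)}+\frac{\Psi(y,Su)-\Psi(y,u)}{\eta(u)}&\le-2\mu(\rho(y)-\rho(u))^2+(1-c\nu)\rho(y)^2+\rho(u)^2\\&=-\frac1\nu\big(2\mu\rho(y)-\nu\rho(u)\big)^2\le0 .\end{aligned}$$

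This proves (3.10).

Choose $N$ with $c(\|x_N-q\|^2-r^2)\le\varepsilon^2$. Since $S$ is continuous, there is $\Delta_0\in(0,\varepsilon]$ such that every $\Delta_0$-orbit from $x$ satisfies $\|u_N-x_N\|\le\varepsilon$. Then $\Psi(x_N,u_N)\le2\varepsilon^2$.

Starting from $(N,N)$, move from $(n,m)$ to $(n+1,m)$ if $\Psi(Sx_n,u_m)\le\Psi(x_n,u_m)$, and to $(n,m+1)$ otherwise. The second summand of $\Psi(x_n,\cdot)$ is nonnegative. A move of the first kind does not increase $\Psi(x_n,u_m)^{1/2}$. By (3.10) and (2.1), a move of the second kind increases it by at most $r_{m+1}$. Hence $\|x_n-u_m\|\le3\varepsilon$ along the whole path.

If both indices tend to infinity, then $\|q-q'\|\le3\varepsilon$. If $m$ is eventually constant, then $\|q-u_m\|\le3\varepsilon$, and (2.5) gives $\|q-q'\|\le4\varepsilon$. If $n$ is eventually constant, then $\|x_n-q'\|\le3\varepsilon$, and (2.5) for the orbit $(x_n)$ gives $\|q-q'\|\le3\varepsilon$. □

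The same constants govern Polyak's method, where the freedom lies in the choice of subgradients.

**Corollary 3.3.** *Let $g$ be a real-valued convex function on a Hilbert space that is bounded on bounded sets. Suppose that $K=\{g\le0\}\ne\emptyset$, and let $0<\lambda<2$. Consider the iteration*

$$x_{n+1}=x_n-\lambda\,\frac{g(x_n)}{\|v_n\|^2}\,v_n,\qquad v_n\in\partial g(x_n),$$

*with $x_{n+1}=x_n$ when $x_n\in K$. The weak limits of any two such sequences with the same $x_1$ satisfy*

$$\|q-q'\|\le\tfrac12\sqrt{\lambda(\lambda+4)}\;\operatorname{dist}(x_1,K).$$

*For every $\lambda$, the constant is best possible among maxima of finitely many linear functions on Euclidean spaces.*

*Proof.* Put $\mu=1/\lambda$. The subgradient inequality shows that each step satisfies (2.3), with $K$ in place of $\Theta$. Subgradients are bounded on bounded sets, so $\max\{g(x_n),0\}\to0$, and Opial's lemma gives weak convergence to a point of $K$, as in [16]. Thus (2.4) and (2.5) hold with $\Delta=0$.

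Each step subtracts a nonnegative multiple of $v_n$, and $\partial g$ is monotone. The proofs of Lemma 3.1 and Theorem 3.1 use nothing else, and $\kappa_2=\frac12\sqrt{\lambda(\lambda+4)}$.

For optimality, apply Proposition 3.1 with $k=2$ and take $g=\max_{j,n}\langle v_{j,n},\cdot\rangle$. By (i) and (ii), both paths are initial parts of the iteration from $x$. By (iv) and (2.5), any continuation of the $j$th path has its limit within $\varepsilon_0$ of $w_j$. Now use (v) and let $\varepsilon_0\to0$. □

**Remark 3.2.** The constant $\kappa_2$ tends to $0$ as $\mu\to\infty$. This does not follow from the Fejér inequality (2.3) alone. Consider the half-planes $\pm y_2\le\sqrt3\,y_1$ and the point $(-1,0)$, which is at distance $1$ from their intersection. Projecting onto them in the two possible orders gives the feasible points $(\frac18,\pm\frac{\sqrt3}8)$. For every $\mu$, each projection can be approximated by repeated $\lambda$-relaxed projections, and these satisfy (2.3). The resulting limits are about $\sqrt3/4$ apart, however large $\mu$ is.

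## 4. Numerical example

The effect is already visible in the plane, where it can be computed by hand. Let $H_1=\mathbb R^2$, $H_2=\mathbb R^3$, $By=(y,0)$, $M_1=0$ and $M_2=N_Q$, where

$$Q=\{(y_1,y_2,t):\ b\,(2y_1+|y_2|)\le t\},\qquad b=10^{-5}.$$

Then $\Theta=\{y:2y_1+|y_2|\le0\}$. Take $\mu_1=\mu_2=\frac35$, any $\phi\in(0,1)$, and $\delta_n=10^{-6}\,2^{-n}$, so that $\Delta=10^{-6}$. Start from

$$z_1=(1,-\delta_1/2),\qquad z_0=z_1-(0,\delta_1/\phi).$$

Here $d=\|z_1\|\approx1$. If $\phi_1$ is uniform on $(0,\bar\phi_1)$, then $u_1=(1,\tau)$ with $\tau$ uniform on $(-\delta_1/2,\delta_1/2)$.

Suppose that $\tau\ge2b^2$. The projection of $Bu_1$ onto the half-space $b(2y_1+y_2)\le t$ has second coordinate $\tau-b^2(2+\tau)/(1+5b^2)\ge0$, so it is also the projection onto $Q$. Substitution in (1.2) gives

$$z_2=u_1-\frac{2+\tau}{3}\,(2,1)=\Big(-\frac13,-\frac23\Big)+\frac{2\tau}3\,(-1,1).$$

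The case $\tau\le-2b^2$ is symmetric. Both points $(-\frac13,\pm\frac23)$ lie in $\Theta$. By (2.5), each of them has the output within $10^{-6}$ of it with probability at least $\frac12-2b^2/\delta_1=0.4996$.

**Observations:**

- An inertial budget of $10^{-6}$ produces outputs that are about $\frac43d$ apart. The upper bound of Corollary 3.1(i) is about $1.537\,d$.
- With a fixed step size in $(0,2\mu/(1+\|B\|^2))$, any two outputs would be within $2\cdot10^{-6}$ of each other.
- Table 1 lists the sharp coefficients for several values of $\mu$ that occur in the experiments of [10].

**Table 1.** Sharp coefficients of $d$ in Corollary 3.1, rounded to three decimals.

| $\mu$ | 0.7 | 1 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Diameter, $\sqrt{4\mu+1}/(2\mu)$ | 1.392 | 1.118 | 0.601 | 0.458 | 0.320 |
| Two random runs, $1/\sqrt\mu$ | 1.195 | 1.000 | 0.577 | 0.447 | 0.316 |
| Radius, $1/\sqrt{2\mu}$ | 0.845 | 0.707 | 0.408 | 0.316 | 0.224 |

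## 5. Conclusions

For consistent problems with $\mu>\frac12$, we have found the exact worst-case spread of the outputs of the adaptive inertial Yosida algorithm, up to an additive multiple of the inertial budget. Shrinking the budget makes the output reproducible for each fixed problem and starting point. Uniformly over all problems, a spread of $\frac{\sqrt{4\mu+1}}{2\mu}\,d$ remains, and among the parameters of the algorithm only a larger $\mu$ reduces it.

The dimension of our extremal examples grows as the constants are approached. We have not determined the best constants in a fixed dimension, or the best coefficient of $\Delta$.
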